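# One-Goal Strategy Logic with Action Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** *One-Goal Strategy Logic* (SL[1G], for short) is more expressive than ATL\* and has the same 2ExpTime-complete satisfiability problem. Its decision procedure is free to supply every agent with additional actions. We ask what happens when the number of actions is bounded in advance for only some of the agents. Fix at least two agents, of which at least one is bounded, and let all bounds be at least two. We prove that SL[1G] satisfiability is then 3ExpTime-complete if at most one agent is unbounded, 3NExpTime-complete if two are, and undecidable, precisely $\Pi^0_1$-complete, if three or more are. ATL\* satisfiability is 3ExpTime-complete in all these cases. Finally, when the number of agents is not fixed, no algorithm approximates the least number of actions that one given agent needs in a model, within any function of the optimum.

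## 1 Introduction

Logics for strategic reasoning specify what the components of an open system can enforce, and their satisfiability problem asks whether a system with the specified powers exists. For *Alternating-Time Temporal Logic* (ATL\*, for short) [2], this problem is 2ExpTime-complete [22]. For *Strategy Logic* (SL, for short) [20], which quantifies explicitly over strategies, it is as hard as second-order arithmetic [21]. Between the two lies *One-Goal Strategy Logic* (SL[1G], for short), where each quantification prefix governs a single temporal goal. Mogavero, Murano, Perelli, and Vardi proved that it is no harder than ATL\* [18,19].

Their proof rests on a theorem about *non-overlapping dependence maps* [18]. Whenever a sentence chooses an action for an agent, it writes a private flag into that action. Two sentences that both choose for the same agent therefore never lead to the same decision. For this to work, every agent must have enough actions to carry the flags.

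A designer often lacks this freedom. One component may be a switch or a one-bit channel, while the interfaces of the others are still open. So, we give each agent a *budget*, which is either a finite bound on its number of actions or no bound at all, and ask for a model within the budgets. Both extremes are decidable: no agent is bounded in [18], and all agents are bounded in [15]. To our knowledge, the mixed case has not been considered.

We determine the complexity for every fixed budget with at least two agents and all bounds at least two. The first row below is known [18,19,22], and we prove the others.

| Bounded agents | Unbounded agents | SL[1G] | ATL\* |
|---|---|---|---|
| none | all | 2ExpTime-complete | 2ExpTime-complete |
| at least one | at most one | 3ExpTime-complete | 3ExpTime-complete |
| at least one | two | 3NExpTime-complete | 3ExpTime-complete |
| at least one | three or more | $\Pi^0_1$-complete | 3ExpTime-complete |

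In particular, restricting one agent out of four to two actions makes SL[1G] undecidable and leaves ATL\* decidable. The reason is that the dependence maps for such an agent are forced to overlap. Two one-goal sentences then suffice to say that a proposition depends only on the actions of a given set of agents.

One might hope to recover decidability by allowing an algorithm to exceed the budget. This also fails when there are enough unbounded agents. For every $q\ge2$, with $3q\lfloor\log_2q\rfloor$ unbounded agents, no algorithm distinguishes the sentences for which two actions of a further agent suffice from those for which $q$ do not.

*Related works.* Laroussinie and Markey [15] give a non-elementary procedure for ATL with strategy contexts and for SL when one finite action alphabet is prescribed for all agents. Further decidable fragments of SL, without budgets, appear in [1,5]. The closest complexity result is the 3ExpTime-completeness of ATL\* module checking, by Bozzelli and Murano [7], where the widening of models used in [22] is also unavailable. Our 3ExpTime lower bound adapts their approach, with nested counters and strategies that compare tape cells. The thresholds at two and three agents parallel those for products of S5 [16,17] and group STIT logic [13]. In those logics independence from a coordinate is directly expressible, whereas here it has to be obtained from the budget. Our upper bounds follow the method of reducing satisfiability to one-step problems, as in [12]. The inapproximability proof borrows the long code [4], and the idea of decoding a coloring into short lists, from work on hardness of approximation [3,9].

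Sections 2 and 3 define the logic and the problem. Section 4 gives the upper bounds, Sections 5 and 6 the lower bounds, and Section 7 the inapproximability result. The proofs are in the appendixes.

## 2 Preliminaries

A *concurrent game structure* (CGS, for short) is a tuple $\mathcal G=\langle AP,Ag,Ac,St,\lambda,\tau,s_0\rangle$. The sets $AP$ of atoms and $Ag$ of agents are finite, and the sets $Ac$ of actions and $St$ of states are countable and non-empty. The labeling is $\lambda:St\to2^{AP}$, the transition function is $\tau:St\times Ac^{Ag}\to St$, and $s_0$ is the initial state. Elements of $Ac^{Ag}$ are *decisions*. *Tracks* and *paths* are the finite and infinite sequences of states that follow transitions. A *strategy* maps tracks to actions.

**Sentences.** An SL[1G] *sentence* is a Boolean combination of atoms and *principal sentences* $\wp\flat\psi$. The binding $\flat$ assigns a variable to every agent, the prefix $\wp$ quantifies each of these variables once, and the goal $\psi$ is an LTL formula over atoms and principal sentences. Variables range over strategies. The goal is evaluated on the path produced when each agent follows the strategy of its variable. The pair $\sigma=(\wp,\flat)$ is a *signature*. Dualizing all its quantifiers gives $\bar\sigma$, and $\neg\sigma\psi\equiv\bar\sigma\neg\psi$.

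**Dependence maps.** A *dependence map* for $\sigma$ over a set $D$ is a family of Skolem functions over $D$ for the prefix $\wp$. It *allows* the decisions $v\circ\flat$, where $v$ is a valuation of the variables that agrees with these functions. Let $\theta$ assign a dependence map over $Ac$ to each track from a state $s$. A path from $s$ is *compatible* with $\theta$ if each of its steps is produced by a decision that $\theta$ allows at the current track.

**Theorem 1 (Elementariness [18]).** *A principal sentence $\sigma\psi$ holds at $s$ iff there is such a $\theta$, called a witness, all of whose compatible paths satisfy $\psi$.*

**Sharing-free sentences.** A sentence is *sharing-free* if all its bindings are injective. We then name variables after agents and omit the bindings. **Agents not displayed in a prefix are universally quantified at its end.** Thus, over agents $x,y,c$, the sentence $\forall x\exists c\,\psi$ has prefix $\forall x\exists c\forall y$. We write $\mathsf A\psi$ when all agents are universal. ATL\* is the sharing-free fragment with prefixes $\exists^*\forall^*$.

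By Theorem 1, renaming or duplicating the actions of one agent at one state does not affect sharing-free sentences. For these sentences, we therefore use a separate action set for each agent when convenient. Our upper bounds for SL[1G] allow sharing, and our lower bounds do not use it.

## 3 Action Budgets

Since all agents of a CGS have the same action set, we count only the actions that have different effects.

**Definition 1 (Budgets).** Two actions $\alpha,\alpha'$ are *equivalent* for an agent $a$ at a state $s$ if $\tau(s,d[a\mapsto\alpha])=\tau(s,d[a\mapsto\alpha'])$ for all decisions $d$. The equivalence classes are the *moves* of $a$ at $s$. A *budget* is a function $\kappa:Ag\to\{2,3,\dots\}\cup\{\omega\}$, and $a$ is *bounded* if $\kappa(a)<\omega$. A *$\kappa$-model* of a sentence is a model in which every agent $a$ has at most $\kappa(a)$ moves at every state. A sentence that has one is *$\kappa$-satisfiable*.

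The successor state depends only on the moves played, as one sees by changing the actions one agent at a time. For sharing-free sentences, Definition 1 simply bounds the numbers of moves in the structures of [2]. We exclude the bound one because an agent with a single move can be deleted.

In all complexity statements, $Ag$ and $\kappa$ are fixed, and $u$ denotes the number of unbounded agents.

## 4 Satisfiability Procedure

Under a budget, different instances of a sentence cannot be sent to disjoint subtrees. Instead, we represent each pending instance by a state of a deterministic automaton for its goal. What remains to be decided is whether a single transition function can serve all the pending instances.

**Definition 2 (Local Problems).** A *local problem* consists of signatures $\sigma_1,\dots,\sigma_N$ and a family $\mathcal U$ of subsets of $\{1,\dots,N\}$. A *solution* consists of a countable non-empty set $D$, a map $\pi_a:D\to\{1,\dots,\kappa(a)\}$ for each bounded agent $a$, and a function $o:D^{Ag}\to\mathcal U$, such that:

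1. $o(d)$ depends on the action of a bounded agent $a$ only through $\pi_a(d(a))$;
2. for each $i$, some dependence map for $\sigma_i$ over $D$ allows only decisions $d$ with $i\in o(d)$.

A local problem is essentially a first-order sentence with one variable for each unbounded agent.

**Lemma 1 (Local Complexity).** *Solvability of local problems is in $\Pi^0_1$. It is decidable in nondeterministic time $2^{O(N)}$ if $u=2$. It is decidable in deterministic time $2^{O(N)}$ if $u\le1$, or if all signatures are sharing-free with prefix $\exists^*\forall^*$ or $\forall^*\exists^*$.*

We combine local solutions by means of a parity game, in which $N$ is doubly exponential in the length of the sentence.

**Theorem 2 (Upper Bounds).** *For SL[1G], $\kappa$-satisfiability is in $\Pi^0_1$. It is in 3NExpTime if $u=2$, and in 3ExpTime if $u\le1$. For ATL\*, it is in 3ExpTime for every budget.*

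## 5 Boolean Agents

Our lower bounds use one agent whose only power is to choose a bit.

**Definition 3 (Boolean Structures).** A CGS is *Boolean* if a distinguished agent $c$ has the actions $0$ and $1$, and a distinguished atom $\mathsf e$ holds in $\tau(s,d)$ exactly when $d(c)=1$.

Any bounded agent can play this role, since a sentence can use up its surplus moves. Call a sentence *positive* if its principal subsentences occur only with positive polarity.

**Lemma 2 (Boolean Agent).** *Let $c$ be bounded and $J\subseteq Ag\setminus\{c\}$. From a positive sharing-free sentence $\varphi$ over $\{c\}\cup J$, one can compute in polynomial time a sharing-free sentence $\varphi'$ over $Ag$ that is $\kappa$-satisfiable iff $\varphi$ has a Boolean model respecting the budgets of $J$. The same equivalence holds for models with finitely many actions. If $\varphi$ is in ATL\*, so is $\varphi'$.*

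The next observation is the source of the difference between SL[1G] and ATL\*. Its first condition has two quantifier alternations.

**Lemma 3 (Independence).** *Let $X,Y$ be non-empty sets. A function $r:X\times Y\times\{0,1\}\to\{0,1\}$ depends only on its first argument iff*
$$\forall\alpha\,\exists\epsilon\,\forall\beta\;\; r(\alpha,\beta,\epsilon)=\epsilon\qquad\text{and}\qquad\forall\alpha\,\forall\beta\,\exists\epsilon\;\; r(\alpha,\beta,\epsilon)\ne\epsilon .$$

With three unbounded agents, this gives binary relations on each of the three pairs of agents, which is enough to describe a tiling.

**Theorem 3 (Undecidability).** *Suppose that some agent is bounded and $u\ge3$. Then $\kappa$-satisfiability for SL[1G] is $\Pi^0_1$-hard. The existence of a $\kappa$-model with finitely many actions is also undecidable, and some $\kappa$-satisfiable sentences have no such model.*

## 6 Lower Bounds in the Decidable Cases

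We now use time to create doubly exponentially many instances of one sentence. Each instance is responsible for one address, and the budget forces the instances to travel along the same paths.

**Blocks and rows.** Fix $n\ge1$ and let $M=2^{2^n}$. We work in Boolean structures that have a second agent $x$. A state is *main* if it carries the atom $\mathsf m$, and a path is main if all its states are. A main state carrying $\mathsf f$ is a *fork*. The atoms $\mathsf i_0,\dots,\mathsf i_{n-1}$ give each main state an *index* below $2^n$. The formulas $\mathsf{beg}$ and $\mathsf{end}$ hold at the main states of index $0$ and $2^n-1$, respectively.

A *block* is a sequence of main states with indexes $0,\dots,2^n-1$. An atom spells a number below $M$ along a block, least significant bit first. The number spelled by $\mathsf a$ is the *address* of the block. We use the following abbreviations:
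$$\begin{aligned}
\mathsf{out}&:=\mathsf m\wedge\mathsf X\neg\mathsf m,\\
\mathsf{here}(\chi)&:=\neg\mathsf{end}\;\mathsf U\,(\mathsf{end}\wedge\chi),\\
\mathsf{there}(\chi)&:=\mathsf F(\mathsf{out}\wedge\chi),\\
\mathsf{last}&:=\mathsf{here}(\mathsf{out}),\\
\mathsf{hit}&:=\mathsf m\wedge\textstyle\bigwedge_{h<n}\big(\mathsf i_h\leftrightarrow\mathsf{there}(\mathsf X^{h+2}\mathsf b)\big),\\
\mathsf{same}(\mathsf p)&:=\big(\neg\mathsf{hit}\;\mathsf U\,(\mathsf{hit}\wedge\mathsf p)\big)\leftrightarrow\mathsf F(\mathsf{last}\wedge\mathsf{hit}\wedge\mathsf a).
\end{aligned}$$

Consider a path that starts at the beginning of a block and *exits*, that is, leaves the main states forever, at the end of some block. After the exit, the atom $\mathsf b$ spells an $n$-bit *challenge*. The formula $\mathsf{same}(\mathsf p)$ says that, at the challenged index, $\mathsf p$ in the first block agrees with $\mathsf a$ in the last block.

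Let $\mathsf{Base}_n$ be the conjunction of the following requirements.

- **(B1)** The initial state is main, other states that are not main carry no atoms except $\mathsf e$ and $\mathsf b$, forks have index $0$, and $\mathsf{AG}\big(\mathsf{Xm}\leftrightarrow(\mathsf m\wedge(\mathsf f\vee\mathsf X\neg\mathsf e))\big)$.
- **(B2)** $\mathsf{AG}\big(\neg\mathsf m\to(\exists x\,\mathsf{Xb})\wedge(\exists x\,\mathsf X\neg\mathsf b)\big)$.
- **(B3)** On each main path from $s_0$, the index counts modulo $2^n$ from $0$, and the first address is $0$. In each block, $\mathsf a^+$ spells the address plus one modulo $M$. The atom $\mathsf r$ marks exactly the first states of the blocks of address $0$.
- **(B4)** $\mathsf{AG}\big(\mathsf{beg}\wedge\mathsf{here}(\mathsf X\,\mathsf{last})\to\mathsf{same}(\mathsf a^+)\big)$.

By (B1), at a main state other than a fork, $c$ continues by playing $0$ and exits by playing $1$. At a fork, both actions continue. Requirement (B3) has the form $\mathsf A(\mathsf{Gm}\to\xi)$, where $\xi$ uses the usual LTL descriptions of binary increment. So, $\mathsf{Base}_n$ is a positive ATL\* sentence of size polynomial in $n$. Finally, let
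$$\mathsf{ptr}:=\mathsf F\,\mathsf{last}\;\wedge\;\mathsf{same}(\mathsf a)\;\wedge\;\mathsf X\big(\neg\mathsf r\;\mathsf U\,(\mathsf r\wedge\mathsf{XG}\neg\mathsf r)\big).$$

**Lemma 4 (Pointers).** *In a Boolean model of $\mathsf{Base}_n$, every main path from $s_0$ is a sequence of rows, each made of $M$ blocks with addresses $0,\dots,M-1$. Let $s$ begin a block of address $a$ on such a path. Let $\theta$ witness at $s$ a sharing-free sentence whose only existential agent is $c$ and whose goal implies $\mathsf{ptr}$. Then every path compatible with $\theta$ exits at the end of block $a$ of the next row. Conversely, every path from $s$ that exits there satisfies $\mathsf{ptr}$.*

Without forks, pointers compare consecutive configurations of a machine with $M$ tape cells.

**Theorem 4 (Two Agents).** *If there are at least two agents and one is bounded, then $\kappa$-satisfiability is 3ExpTime-hard, already for ATL\*.*

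With one fork, the pointers of a row apply Lemma 3 to $M$ bits simultaneously. The actions of two unbounded agents can then name positions in a grid of side $2^M$.

**Theorem 5 (Two Unbounded Agents).** *If some agent is bounded and $u\ge2$, then $\kappa$-satisfiability for SL[1G] is 3NExpTime-hard.*

Theorems 2–5 together give the classification.

**Theorem 6 (Satisfiability under Budgets).** *Fix a budget $\kappa$ on at least two agents, at least one of them bounded. For SL[1G], $\kappa$-satisfiability is 3ExpTime-complete if $u\le1$, 3NExpTime-complete if $u=2$, and $\Pi^0_1$-complete if $u\ge3$. For ATL\*, it is 3ExpTime-complete in all three cases.*

## 7 Approximate Budgets

Lemma 3 fails as soon as $c$ has a third action. To tolerate surplus actions, we run several copies of a reduction side by side and ask $c$ to predict every Boolean function of their bits. If $c$ has few moves, one move must serve many predictions, and so it nearly determines the bits. A dimension argument then shows that a model with few moves cannot accommodate a halting computation.

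**Theorem 7 (Budget Gap).** *Let $q\ge2$, and consider one agent $c$ together with $3q\lfloor\log_2q\rfloor$ unbounded agents. From a two-counter machine one can compute a sharing-free SL[1G] sentence, whose only temporal operator is $\mathsf X$, such that:*

1. *if the machine does not halt, the sentence has a model in which $c$ has at most two moves at every state;*
2. *if the machine halts, $c$ has more than $q$ moves at the initial state of every model.*

For a satisfiable $\varphi$, let $\mu(\varphi,c)$ be the least number $k$ such that $\varphi$ has a model in which $c$ has at most $k$ moves at every state. It is finite by the bounded tree-model property [18].

**Corollary 1 (Inapproximability).** *For no function $g:\mathbb N\to\mathbb N$ is there an algorithm that, given a satisfiable SL[1G] sentence $\varphi$ over any finite set of agents and an agent $c$, returns a number between $\mu(\varphi,c)$ and $g(\mu(\varphi,c))$.*

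## A Proofs of Section 4

**Proof of Lemma 1.** Let $K$ be the product of the sets $\{1,\dots,\kappa(a)\}$ over the bounded agents. Its size is constant. We describe a solution by two kinds of predicates on $D$. For $k\in K$, the unary predicate $C_k$ holds of the actions $\alpha$ with $(\pi_a(\alpha))_a=k$. The $u$-ary predicate $R_{i,k}$ says that $i\in o(d)$ when the unbounded agents play its arguments and the bounded agents play $k$.

Definition 2 becomes a first-order sentence with three parts:

- the predicates $C_k$ partition the domain;
- $\{i:R_{i,k}(\bar x)\}\in\mathcal U$ for all $\bar x$ and $k$;
- for each $i$, a requirement of constant size whose prefix is that of $\sigma_i$.

The completeness and Löwenheim–Skolem theorems give membership in $\Pi^0_1$.

For the time bounds, try each possibility for the set $K'$ of those $k$ with $C_k\neq\emptyset$, and assert it in the sentence. A variable bound to no unbounded agent occurs only in the predicates $C_k$. Its quantifier can therefore be replaced by a conjunction or disjunction over $K'$. Each of the $N$ requirements now has constant size and at most $u$ variables.

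If $u=0$, enumerate all functions $K\to\mathcal U$.

If $u=1$, the whole sentence is a Boolean combination of $O(N)$ sentences $\forall x\,\chi$ with $\chi$ quantifier-free. Try all truth assignments to these that satisfy the combination. For each, collect the atomic one-variable types that satisfy every $\chi$ whose sentence is declared true. The assignment is realizable iff this collection is non-empty and contains a counterexample to each remaining $\chi$. There are $2^{O(N)}$ assignments and types.

If $u=2$, we have a two-variable sentence of length $2^{O(N)}$ with $O(N)$ predicates and quantifier occurrences. Scott's normal form adds one predicate per quantifier occurrence. A satisfiable normal-form sentence of length $L$ with $t$ predicates has a model with $O(L2^t)$ elements [10]. So, we can guess and check a model of size $2^{O(N)}$.

Finally, suppose that the signatures are sharing-free and have at most two quantifier blocks. We may let each bounded agent range directly over $\{1,\dots,\kappa(a)\}$ and regard $o$ as a function $\hat o:D^u\to\mathcal U^K$. In each prefix, move the bounded agents of the first block to the front and those of the second block to the end. The latter are absorbed into a condition on $\hat o(\bar x)$. The former give a conjunction or disjunction of constant size. After trying all $2^{O(N)}$ choices of disjuncts, we are left with $O(N)$ requirements $\wp_j\,(\hat o(\bar x)\in Y_j)$.

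Skolemize each requirement with fresh symbols and variables, so that $\bar x$ becomes a tuple of terms $\bar t_j$. The requirements are jointly satisfiable iff $\bigcap_{j\in I}Y_j\ne\emptyset$ whenever the tuples $\bar t_j$, for $j\in I$, are unifiable. Here the empty intersection is $\mathcal U^K$. For necessity, evaluate a common ground instance in a solution. For sufficiency, let $D$ be the Herbrand universe, and choose $\hat o(\bar t)$ in the intersection of those $Y_j$ for which $\bar t$ is an instance of $\bar t_j$. This criterion, a form of the overlapping criterion of [18], can be checked in time $2^{O(N)}$. ∎

**Proof of Theorem 2.** We use the standard results on determinization and on positional strategies in parity games [11].

Let $\Phi$ be the set of principal subsentences of the input $\varphi$, and let $\Sigma=2^{AP\cup\Phi}$. A letter $l\in\Sigma$ makes one *claim* for each $\sigma\psi\in\Phi$. The claim is $(\sigma,\psi)$ if $\sigma\psi\in l$, and $(\bar\sigma,\neg\psi)$ otherwise. Read the goal of each possible claim as an LTL formula over $\Sigma$, and take a deterministic parity automaton for it.

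Let $Q$ be the disjoint union of the state sets, $\delta$ the transition function, and $\sigma_q$ the signature associated with $q\in Q$. The number $N=|Q|+|\Sigma|$ is at most doubly exponential in $|\varphi|$. Let $I(l)$ contain the initial states for the claims of $l$, and put
$$\mathrm{nx}(S,l)=\{\delta(q,l):q\in S\cup I(l)\}.$$

Builder and Pathfinder play the following game, starting from $S_0=\emptyset$. In round $t$, Builder chooses a letter $l_t$ and a family $\mathcal U_t$ of subsets of $\mathrm{nx}(S_t,l_t)$. The local problem formed by $\mathcal U_t$ and the signatures $\sigma_q$, for $q\in\mathrm{nx}(S_t,l_t)$, must be solvable. Pathfinder then chooses $S_{t+1}\in\mathcal U_t$.

A *thread* is an infinite sequence $q_tq_{t+1}\cdots$ with $q_t\in I(l_t)$ and $q_{j+1}=\delta(q_j,l_j)\in S_{j+1}$ for all $j\ge t$. Builder wins if $l_0$ satisfies $\varphi$ propositionally and every thread is accepting. We show that she wins iff $\varphi$ is $\kappa$-satisfiable.

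*[If].* Take a $\kappa$-model, and let $l(s)\in\Sigma$ collect the atoms and principal sentences true at $s$. Consider the following parity game. From $(s,q)$, a verifier and a falsifier give actions to the existential and universal variables of $\sigma_q$, in prefix order. If the resulting successor is $s'$, play continues from $(s',\delta(q,l(s')))$. Priorities are those of $Q$.

Fix a positional strategy that wins from the verifier's entire winning region $W$. It provides a dependence map $\theta_{s,q}$ for each $(s,q)\in W$. By Theorem 1, $(s,\delta(q,l(s)))\in W$ whenever $q\in I(l(s))$.

Builder maintains a state $s$, initially $s_0$, such that $(s,q)\in W$ for all $q\in\mathrm{nx}(S_t,l(s))$. Let $o(d)$ consist of those $q$ in this set for which $\theta_{s,q}$ allows some decision leading to $\tau(s,d)$. Since $o(d)$ depends only on $\tau(s,d)$, it respects the budget. So, Builder may play $l(s)$ and the range of $o$. When Pathfinder picks $o(d)$, she moves to $\tau(s,d)$. The invariant is preserved. Every thread follows a play of the fixed positional strategy from $W$, and is therefore accepting.

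*[Only if].* Take a winning strategy for Builder. Use as states the finite plays consistent with it, each labeled by the letter she chooses next. At each state, choose a solution of her local problem and pull it back along a surjection $\mathbb N\to D$. A decision $d$ leads to the play in which Pathfinder answers $o(d)$. This CGS respects $\kappa$.

For a claim made at a state, run its automaton along the track from that state. If the automaton is in $q$ after reading the current letter, use a dependence map that allows only decisions with $q\in o(d)$. By induction, this is possible along every compatible path, and each such path carries a thread. Its letters therefore satisfy the goal. By Theorem 1 and induction on nesting depth, all letters are truthful. Hence $\varphi$ holds at the initial state.

*[Complexity].* A nondeterministic Büchi automaton with $N^{O(1)}$ states recognizes the plays lost by Builder, by checking $l_0$ and guessing a rejecting thread. Determinization yields a parity game with $2^{N^{O(1)}}$ Builder positions and $N^{O(1)}$ priorities. A candidate positional strategy lists a letter and a family for each position, so it has size $2^{N^{O(1)}}$. Apart from the solvability of its local problems, whether it wins can be checked in time polynomial in this size.

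Thus $\kappa$-satisfiability is a computable finite disjunction of finite conjunctions of $\Pi^0_1$ statements, and lies in $\Pi^0_1$. If $u=2$, we guess the strategy and run the nondeterministic tests of Lemma 1.

In the deterministic cases, compute the winning region by the usual nested fixpoint of the controllable-predecessor operator. Solvability is monotone in $\mathcal U$. Hence Builder can force the next position into a set $Z$ iff, for some letter, the family of *all* subsets leading into $Z$ gives a solvable local problem. Plain fixpoint iteration makes $2^{N^{O(1)}}$ such tests, each taking time $2^{O(N)}$. For ATL\* sentences, all claims have the prefixes required by Lemma 1. ∎

## B Proofs of Section 5

**Proof of Lemma 2.** Let $q=\kappa(c)$. Take atoms $\mathsf e_0,\dots,\mathsf e_{q-1}$, all fresh except $\mathsf e_1=\mathsf e$. Let $\eta_j$ say that $\mathsf e_j$ holds and the others do not, and put $\mathsf{ok}=\mathsf{XG}(\eta_0\vee\eta_1)$.

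Recursively replace each goal $\psi$ in $\varphi$ by $\mathsf{ok}\wedge\psi$ if $c$ is existential in its prefix, and by $\mathsf{ok}\to\psi$ otherwise. Quantify the agents outside $\{c\}\cup J$ universally at the end of every prefix. Obtain $\varphi'$ by adding the conjunct $\mathsf{AG}\bigwedge_{j<q}\exists c\,\mathsf X\eta_j$.

In a $\kappa$-model of $\varphi'$, at every reachable state, $c$ has a move forcing each $\eta_j$. These $q$ moves are distinct, so there are no others. Keep only moves $0$ and $1$, and fix the actions of the agents outside $\{c\}\cup J$. On the reachable states, this gives a Boolean structure within the budgets of $J$. A witness with $c$ existential uses only moves $0$ and $1$ along compatible paths, and all remaining paths satisfy $\mathsf{ok}$. Thus witnesses restrict to the new structure. Induction on nesting depth, using positivity, shows that it satisfies $\varphi$.

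Conversely, take a Boolean model of $\varphi$ and make $\mathsf e_0$ true where $\mathsf e$ is false. Add states $z_0,\dots,z_{q-1}$, with $z_j$ labeled $\{\mathsf e_j\}$. Move $j$ of $c$ leads to $z_j$ if $j\ge2$ or if the current state is new. The additional agents have no effect. From an old state, the paths satisfying $\mathsf{ok}$ are exactly the old paths. So, the old witnesses extend, and $\varphi'$ holds.

Both constructions preserve finiteness of the action set. ∎

**Proof of Lemma 3.** If $r$ depends only on $\alpha$, choose $\epsilon$ equal to its value in the first condition and opposite to it in the second. Conversely, fix $\alpha$ and take $\epsilon$ from the first condition. For every $\beta$ we have $r(\alpha,\beta,\epsilon)=\epsilon$, so the second condition must be witnessed by $1-\epsilon$. Hence $r(\alpha,\beta,1-\epsilon)=\epsilon$ as well. ∎

**Proof of Theorem 3.** A domino system is a finite set $T$ of tiles with horizontal and vertical relations $H,V\subseteq T^2$. By the theorems of Berger and of Gurevich and Koryakov (see [6]), tileability of $\mathbb N^2$ is $\Pi^0_1$-complete, periodic tileability is undecidable, and some systems tile only aperiodically.

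Let $x,y,z$ be unbounded agents. For each $t\in T$, take atoms $t_{xy},t_{zy},t_{xz}$. Our sentence first requires that every successor of $s_0$ carry exactly one tile for each subscript. Call these tiles $T_{xy},T_{zy},T_{xz}$. For each atom $t_{ab}$, include
$$\forall a\forall b\exists c\;\mathsf X(t_{ab}\leftrightarrow\mathsf e)\qquad\text{and}\qquad\forall x\forall y\forall z\exists c\;\mathsf X(t_{ab}\leftrightarrow\neg\mathsf e).$$
Finally, include
$$\begin{array}{ll}
\forall x\exists z\;\mathsf X\,(T_{zy}=T_{xy}),&\forall z\exists x\;\mathsf X\,((T_{zy},T_{xy})\in H),\\
\forall y\exists z\;\mathsf X\,(T_{xz}=T_{xy}),&\forall z\exists y\;\mathsf X\,((T_{xz},T_{xy})\in V).
\end{array}$$

Given a tiling $f$, let $x,y,z$ range over $\mathbb N$. At every state, let a decision lead to a state that records the action of $c$ and carries the tiles $f(x,y)$, $f(z,y)$, $f(x,z)$. This is a Boolean model. The last four sentences are witnessed by $z=x$, $x=z+1$, $z=y$, and $y=z+1$. If $f$ is periodic, the actions can be taken modulo a common period.

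Conversely, in a Boolean model, Lemma 3 shows that $T_{ab}$ is a function of the actions of $a$ and $b$ alone. Fix Skolem functions for the last four sentences. From any action $\alpha_0$, the first two produce actions $\gamma_i$ of $z$ and $\alpha_{i+1}$ of $x$ such that, for all $\beta$,
$$T_{zy}(\gamma_i,\beta)=T_{xy}(\alpha_i,\beta),\qquad\big(T_{zy}(\gamma_i,\beta),T_{xy}(\alpha_{i+1},\beta)\big)\in H.$$
The other two likewise produce $\beta_0,\beta_1,\dots$ with $(T_{xy}(\alpha,\beta_j),T_{xy}(\alpha,\beta_{j+1}))\in V$ for all $\alpha$. So, $(i,j)\mapsto T_{xy}(\alpha_i,\beta_j)$ is a tiling. With finitely many actions, both sequences are eventually periodic, which gives a periodic tiling. Lemma 2 now yields all three assertions. ∎

## C Proofs of Section 6

**Proof of Lemma 4.** Take two consecutive blocks of a main path. The last state of the second block is not a fork, so an exit is possible there. By (B2), any challenge can follow. By (B4), the address of the second block agrees in every bit with the number spelled by $\mathsf a^+$ in the first. Together with (B3), this gives the rows.

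A path compatible with $\theta$ satisfies $\mathsf{ptr}$. By the first and third conjuncts, it exits at the end of some block of the next row. Keep its prefix up to the first state that is not main. Since $x$ is universal and can force either value of $\mathsf b$, this prefix has a compatible extension for each challenge. All these extensions satisfy $\mathsf{same}(\mathsf a)$, so the block has address $a$. The converse follows directly from the definition of $\mathsf{ptr}$. ∎

In the models built below, the states that are not main are the four valuations of $\mathsf e$ and $\mathsf b$. Exits lead to the state $\{\mathsf e\}$, after which $c$ chooses $\mathsf e$ and $x$ chooses $\mathsf b$. Rows are numbered from $0$.

**Proof of Theorem 4.** Every problem in 3ExpTime is decided by an alternating machine in doubly exponential space [8]. Choose $n$, polynomial in the input length, so that configurations are words of length $M$, including end markers. We may assume that each configuration has two successors, numbered $0$ and $1$, and that each cell of a successor is determined by its number and three adjacent cells. We may also assume that even steps are existential, odd steps are universal, and halting configurations repeat. The input is then accepted iff the existential player can avoid the rejecting state forever.

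The last state of each block carries two tape symbols $\gamma,\gamma'$. To $\mathsf{Base}_n$ we add a sentence $\mathsf A(\mathsf{Gm}\to\xi)$ of polynomial size, where $\xi$ says the following:

- there are no forks, and an atom $\mathsf d$ is constant on each row;
- the $\gamma$-word of row $0$ is the initial configuration, and the rejecting state never occurs;
- the $\gamma'$-word of each row results from its $\gamma$-word by the local rule for successor $\mathsf d$;
- an atom $\mathsf o$ marks exactly the last states of the even rows.

We also add
$$\mathsf{AG}\big(\mathsf o\to(\exists c\exists x\,\mathsf X(\mathsf m\wedge\mathsf d))\wedge(\exists c\exists x\,\mathsf X(\mathsf m\wedge\neg\mathsf d))\big),$$
$$\mathsf{AG}\Big(\mathsf{beg}\to\exists c\,\big(\mathsf{ptr}\wedge\textstyle\bigwedge_g(\mathsf{here}(\gamma'=g)\leftrightarrow\mathsf{there}(\gamma=g))\big)\Big),$$
where $g$ ranges over the tape symbols. The result is a positive ATL\* sentence.

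If the input is accepted, let the main states spell the computation tree of a winning strategy. Agent $x$ selects the branch at the states marked $\mathsf o$ and has no effect at other main states. Each pointer is witnessed by continuing to the block with the same address in the next row and exiting there. This is a Boolean model in which $x$ has at most two moves.

Conversely, take any Boolean model, a main path $\pi$ from $s_0$, and a block of $\pi$. Against the witness for the pointer of this block, let $x$ play the actions that produce $\pi$. As there are no forks, $c$ plays $0$ until it exits, so the resulting path follows $\pi$ up to that point. By Lemma 4, the symbol $\gamma'$ of the block equals the symbol $\gamma$ at the same address in the next row of $\pi$.

Hence every main path from $s_0$ spells a computation that never rejects. After each even row, both values of $\mathsf d$ are available. The existential player therefore wins by following the model. Apply Lemma 2 with $J=\{x\}$. ∎

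**Proof of Theorem 5.** We reduce from the following problem: given a domino system, a tile $t_0$, and $n$ in unary, is there a tiling of the torus $(\mathbb Z/2^M\mathbb Z)^2$ with $t_0$ at the origin? It is 3NExpTime-hard by the standard encoding of nondeterministic computations in torus tilings [6, Section 6.1]. The input word of that encoding is enforced by a chain of marked tiles starting with $t_0$.

A *record* is a position of the torus together with a tile. The last states of the $M$ blocks of row $1$ spell two records, $(P,t)$ and $(P',t')$, using disjoint groups of atoms called the $x$-group and the $y$-group. In each group, two atoms spell the coordinates, one bit per block. The remaining atoms name a single tile, the same in every block.

To $\mathsf{Base}_n$ we add the following conditions on main paths from $s_0$.

1. The only fork is the first state of row $1$, an atom $\mathsf z$ holds exactly on row $0$, and row $1$ spells two records.
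2. If $P=P'$, then $t=t'$. If $P=P'+(1,0)$, then $(t',t)\in H$. If $P=P'+(0,1)$, then $(t',t)\in V$.
3. At the state after the fork, the atoms $\mathsf g_0,\mathsf g_1,\mathsf g_2,\mathsf g_3$ imply, respectively, that $(P,t)=((0,0),t_0)$, that $P=P'$, that $P=P'+(1,0)$, and that $P=P'+(0,1)$.

Equality and increment of aligned binary words have LTL descriptions whose size does not depend on the word length. So, these conditions have polynomial size. Next, add
$$\mathsf{AG}\big(\mathsf f\to(\exists x\,\mathsf{Xg}_0)\wedge(\forall x\exists y\,\mathsf{Xg}_1)\wedge(\forall y\exists x\,\mathsf{Xg}_2)\wedge(\forall y\exists x\,\mathsf{Xg}_3)\big).\tag{1}$$
Put $\mathsf{agree}(\mathsf p):=\mathsf{there}(\mathsf p)\leftrightarrow\mathsf F(\mathsf f\wedge\mathsf{Xe})$. For each atom $\mathsf p$ of the $x$-group, add
$$\mathsf{AG}\Big(\mathsf{beg}\wedge\mathsf z\to\big(\forall x\exists c\,(\mathsf{ptr}\wedge\mathsf{agree}(\mathsf p))\big)\wedge\big(\forall x\forall y\exists c\,(\mathsf{ptr}\wedge\neg\mathsf{agree}(\mathsf p))\big)\Big).\tag{2}$$
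For the $y$-group, add the same sentences with $x$ and $y$ exchanged.

Given a tiling, let row $0$ be a single track. At the fork, $x$ and $y$ each choose a position. For either action of $c$, the continuation spells the two corresponding records and carries those $\mathsf g_i$ whose conditions hold. It then goes on with rows that have no records. Conditions 1–3 and sentence (1) hold. To witness (2) at address $a$, agent $c$ continues to the fork. There it plays the value of $\mathsf p$ at address $a$ in the record just chosen, or its negation for the second conjunct. It then continues to block $a$ and exits.

Conversely, take a Boolean model and fix default actions for $x$ and $y$. Let $\pi(\alpha,\beta,\epsilon)$ be the main path on which $x,y,c$ play $\alpha,\beta,\epsilon$ at the fork, and play the defaults and $0$ everywhere else. All these paths coincide up to the fork. Fix an atom $\mathsf p$ of the $x$-group and an address $a$. Let $r(\alpha,\beta,\epsilon)$ be the value of $\mathsf p$ at the end of block $a$ of row $1$ on $\pi(\alpha,\beta,\epsilon)$.

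Take a witness for the first conjunct of (2) at block $a$ of row $0$. Against the default actions it reaches the fork, by Lemma 4. There it chooses $\epsilon$ as a function of $\alpha$ alone. For every $\beta$, if the default actions are played afterwards, it follows $\pi(\alpha,\beta,\epsilon)$ to the end of block $a$. Hence $\forall\alpha\exists\epsilon\forall\beta\;r(\alpha,\beta,\epsilon)=\epsilon$. In the same way, the second conjunct gives $\forall\alpha\forall\beta\exists\epsilon\;r(\alpha,\beta,\epsilon)\ne\epsilon$.

By Lemma 3, applied for all $\mathsf p$ and $a$, the whole $x$-record depends only on $\alpha$. Symmetrically, the $y$-record depends only on $\beta$. Thus each agent has a set of records, and every pair from the two sets satisfies Condition 2.

By (1), agent $x$ has the record $((0,0),t_0)$, every position of $x$ is a position of $y$, and the right and upper neighbors of every position of $y$ are positions of $x$. So, both agents have all positions. By Condition 2, each position has a unique tile, and these tiles form a tiling. Apply Lemma 2 with $J=\{x,y\}$. ∎

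## D Proofs of Section 7

We use Lebesgue's covering theorem [14]: *if an $m$-dimensional cube is covered by finitely many closed sets, none of which meets two opposite facets, then some point lies in at least $m+1$ of them.* The same holds for relatively open sets, since a finite open cover has a closed shrinking.

**Proof of Theorem 7.** Put $r=\lfloor\log_2q\rfloor$ and $m=qr$. The machine is deterministic and has distinct initial and final states $\mathit{in}$ and $\mathit{fin}$. Each non-final state either increments a counter, or tests a counter and decrements it if it is positive. We may assume that the run from $(\mathit{in},0,0)$ can halt only in $(\mathit{fin},0,0)$.

For $i=1,2$, let $E_i$ contain $(p,p')$ if the machine goes from $p$ to $p'$ by incrementing counter $i$, or from $p'$ to $p$ by decrementing it. Let $Z_i$ contain $(p,p')$ if it goes from $p$ to $p'$ on finding counter $i$ equal to zero.

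*[The sentence].* A *copy* has three agents $x,y,z$, the *data atoms* $p_{xy},p_{zy},p_{xz}$ for each machine state $p$, and six guard atoms.

| Guard | Prefix | Intended meaning | Consequences |
|---|---|---|---|
| $\mathsf g_1$ | $\forall x\exists z$ | $z=x$ | $p_{zy}\leftrightarrow p_{xy}$ for all $p$ |
| $\mathsf g_2$ | $\forall z\exists x$ | $x=z+1$ | $p_{zy}\leftrightarrow p'_{xy}$ for $(p,p')\in E_1$ |
| $\mathsf g_3$ | $\forall y\exists z$ | $z=y$ | $p_{xz}\leftrightarrow p_{xy}$ for all $p$ |
| $\mathsf g_4$ | $\forall z\exists y$ | $y=z+1$ | $p_{xz}\leftrightarrow p'_{xy}$ for $(p,p')\in E_2$ |
| $\mathsf g_5$ | $\exists x$ | $x=0$ | $p_{xy}\leftrightarrow p'_{xy}$ for $(p,p')\in Z_1$ |
| $\mathsf g_6$ | $\exists y$ | $y=0$ | $p_{xy}\leftrightarrow p'_{xy}$ for $(p,p')\in Z_2$ |

Take $m$ copies with disjoint agents and atoms. For each guard $\mathsf g$ with prefix $\wp$, assert $\wp\,\mathsf{Xg}$. Under $\mathsf{AX}$, assert for each copy that every guard implies its consequences and that $\mathsf g_5\wedge\mathsf g_6\to\mathit{in}_{xy}\wedge\neg\mathit{fin}_{xy}$.

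Finally, take any data atoms $\mathsf p_1,\dots,\mathsf p_m$, one from each copy, and let $S$ consist of the $2m$ agents in their subscripts. For every such choice and every function $h:\{0,1\}^m\to\{0,1\}$, assert
$$\forall S\,\exists c\;\mathsf X\big(\mathsf e\leftrightarrow h(\mathsf p_1,\dots,\mathsf p_m)\big).\tag{3}$$

*[Item 1].* Let the unbounded agents range over $\mathbb N$, let $c$ choose the value of $\mathsf e$, and give the guards their intended meanings. Make $p_{ab}$ true iff the machine runs forever from state $p$ with the actions of $a$ and $b$ as its counter values. Successor states are these valuations, each with a self-loop. If the machine does not halt, all assertions hold.

*[Item 2].* Suppose that the machine halts and that $c$ has at most $q$ moves at the initial state of some model.

A *node* of a copy is a data atom together with actions for the two agents in its subscript. Its *value* under a decision extending those actions is the truth value of the atom in the successor of $s_0$. Two nodes are *linked* if some triple of actions for the copy extends both, and their values agree under every decision containing that triple.

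Fix Skolem functions for the guards of a copy. Guard $\mathsf g_5$ gives an action $\alpha_0$ of $x$. From $\alpha_i$, guard $\mathsf g_1$ gives an action $\gamma_i$ of $z$, and $\mathsf g_2$ then gives $\alpha_{i+1}$. Guards $\mathsf g_6,\mathsf g_3,\mathsf g_4$ likewise give actions $\beta_0,\beta_1,\dots$ of $y$. Represent a configuration $(p,i,j)$ by the node $(p_{xy},\alpha_i,\beta_j)$.

For $(p,p')\in E_1$, the nodes of $(p,i,j)$ and $(p',i+1,j)$ are both linked to $(p_{zy},\gamma_i,\beta_j)$. The second counter is symmetric, and a successful zero test gives a direct link. So, the halting run yields in each copy a chain of linked nodes $v_0,\dots,v_\ell$, with the same length $\ell\ge1$ in all copies. The node $v_0$ always has value $1$, and $v_\ell$ always has value $0$.

A grid point $w\in\{0,\dots,\ell\}^m$ selects the node $v_{w_j}$ in copy $j$, for each $j$. For each $h$, let $\chi(w,h)$ be a move of $c$ supplied by (3) for these nodes. For a move $i$, let the *list* $L_i(w)$ consist of the pairs $(b,\epsilon)\in\{0,1\}^m\times\{0,1\}$ such that:

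- $h(b)=\epsilon$ for all $h$ with $\chi(w,h)=i$;
- $b_j=1$ if $w_j=0$, and $b_j=0$ if $w_j=\ell$.

Divide $[0,\ell]^m$ into unit cubes. For a face $C$ of this division, of any dimension, let $L_i(C)$ be the intersection of the lists $L_i(w)$ over the vertices $w$ of $C$.

First, *every $L_i(C)$ is non-empty*. Choose a unit cube containing $C$. In each copy it specifies two consecutive nodes. Form the decision made of their linking triples and the move $i$. Let $b_j$ be the common value of the two nodes of copy $j$, and let $\epsilon$ be the value of $\mathsf e$. By (3) and the values of $v_0$ and $v_\ell$, the pair $(b,\epsilon)$ is in $L_i(w)$ for every vertex $w$ of the cube.

Second, *every face $C$ has a move $i(C)$ with $|L_{i(C)}(C)|\le r$*. Take a vertex $w$ of $C$. Some move $i$ equals $\chi(w,h)$ for at least a fraction $1/q$ of all functions $h$. Each pair in $L_i(w)$ prescribes the value of all these functions at one argument, and distinct pairs have distinct arguments. Hence $1/q\le2^{-|L_i(w)|}$, so $|L_i(C)|\le|L_i(w)|\le r$.

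Color each face $C$ with the pair $(i(C),L_{i(C)}(C))$. Along a chain of faces ordered by inclusion, the lists belonging to a fixed move are nested. Those used as colors are non-empty and have at most $r$ elements, so at most $r$ of them are distinct. Thus a chain of faces has at most $qr=m$ colors.

Pass to the barycentric subdivision, whose vertices are the faces and whose simplices are the chains of faces. For each color, take the union of the open stars of the vertices of that color. These open sets cover $[0,\ell]^m$, and no point lies in more than $m$ of them. By Lebesgue's theorem, one of them meets both facets $w_j=0$ and $w_j=\ell$, for some $j$.

The open star of $C$ meets a facet only if $C$ is contained in that facet. So, two faces lying in opposite facets have the same list. Every pair $(b,\epsilon)$ in this non-empty list has both $b_j=1$ and $b_j=0$, a contradiction. ∎

**Proof of Corollary 1.** Suppose that the algorithm exists, and apply Theorem 7 with $q=\max\{2,g(1),g(2)\}$. Given a machine, first decide whether its sentence is satisfiable without budgets [18]. If it is not, the machine halts. Otherwise, run the algorithm. If the machine does not halt, then $\mu\le2$ and the output is at most $q$. If it halts, the output is at least $\mu>q$. This decides the halting problem, which is impossible. ∎
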